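\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Convergence Proof for Sobolev Training in Operator Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Cho, Ryu and Hwang on Sobolev Training concerns an integral operator with a rank-one ReLU kernel. It states that the $L^2$ gradient flow converges to the target weight and that a derivative loss makes the distance to the target decrease faster. We give a short, self-contained proof. A single factorization covers both losses, and completing a square reduces the theorem to the inequalities $\tan t\ge t$ and $\pi>3$. The proof needs no numerical evidence, on which one step of the original argument depends, and it also gives an exponential rate.
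\end{abstract}

\section{Introduction}
Operator learning trains neural networks to represent maps between function spaces, with DeepONet \cite{deeponet} and FNO \cite{fno} as standard examples. Sobolev Training \cite{czarnecki} fits the derivatives of a target together with its values. Cho, Ryu and Hwang \cite{crh} combined the two and supported their experiments with a convergence theorem for a ReLU integral operator \cite[Theorem 3.2]{crh}. That theorem is the subject of this paper.

The theorem rests on two inequalities. Near the target weight $w^*$, the expected gradient of the $L^2$ loss and that of the derivative loss must each have a positive inner product with $w-w^*$. In \cite{crh}, the two inner products are expanded separately into cubics in $\|w\|/\|w^*\|$ with trigonometric coefficients, and five auxiliary lemmas are used. The first cubic comes from a twelve-term expansion and is bounded by classifying the critical points of an auxiliary function. The second is minimized by radicals. The sign of its minimum is then assumed, with a plot as evidence.

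We do not expand the cubics. In coordinates aligned with $w$, the tangential part of each inner product is nonnegative, and the radial part is a product of two nearly equal numbers. Such a product can be only slightly negative. After normalization, the radial part is at least $-\frac32\sin^2\theta$ and the tangential part is at least $\frac\pi2\sin^2\theta$, where $\theta$ is the angle between $w$ and $w^*$.

This paper contributes the following:
\begin{itemize}
\item A complete proof of the theorem that treats both losses at once, using one planar Gaussian integral and one completed square.
\item Two improvements from the same estimate: strict acceleration also when $w$ is parallel to $w^*$, and exponential convergence of both flows.
\end{itemize}

\section{Preliminaries}
\subsection{Notations}
We write $\sigma(t)=\max(0,t)$, and $D_x$ for the gradient in $x\in\R^n$. Expectations are with respect to independent $\mathcal N(0,I)$ vectors. We fix $w^*\in\R^n\setminus\{0\}$ and set
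\[
B=\{w\in\R^n:\|w-w^*\|<\|w^*\|\}.
\]

\subsection{Operator learning and Sobolev Training}\label{sec:model}
The model of \cite{crh} has the kernel $\kappa(x,y)=\sigma(w\cdot x)\sigma(w\cdot y)$ and the input functions $v_k(y)=\mu_k\sigma(w^*\cdot y)$ for $1\le k\le N$. As in \cite[Appendix C.2]{crh}, the average over $y$ is the Gaussian expectation. The outputs are therefore $u_k(x;w)=\E_y[\kappa(x,y)v_k(y)]=\mu_k u(x;w)$, where
\[
u(x;w)=\alpha(w)\,\sigma(w\cdot x),\qquad
\alpha(w)=\E_y[\sigma(w\cdot y)\,\sigma(w^*\cdot y)].
\]
We assume that $\mu:=\frac1N\sum_k\mu_k^2>0$, since otherwise all the data vanish. For Gaussian query points $X=(x_1,\dots,x_J)$, the losses are
\begin{align*}
\mathcal L_{L^2}&=\frac1{NJ}\sum_{k,j}|u_k(x_j;w)-u_k(x_j;w^*)|^2,\\
\mathcal L_{Der}&=\frac1{NJ}\sum_{k,j}\|D_xu_k(x_j;w)-D_xu_k(x_j;w^*)\|^2,
\end{align*}
and $\mathcal L_{Sob}=\mathcal L_{L^2}+\mathcal L_{Der}$. A different common normalization only rescales time. For $w\ne0$, the losses are almost surely differentiable at $w$. We index the expected gradients by the order of the derivative being fitted:
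\[
G_0(w)=\E_X\Big[\frac{\partial\mathcal L_{L^2}}{\partial w}\Big],\qquad
G_1(w)=\E_X\Big[\frac{\partial\mathcal L_{Der}}{\partial w}\Big].
\]
The two training flows of \cite{crh} are
\begin{equation}\label{eq:flows}
\frac{dw_{L^2}}{dt}=-G_0(w_{L^2}),\qquad
\frac{dw_{Sob}}{dt}=-G_0(w_{Sob})-G_1(w_{Sob}).
\end{equation}

\subsection{Results on the convergence analysis}
The function $\alpha$ is, up to a constant, the arc-cosine kernel of Cho and Saul \cite{chosaul}. The formula for its gradient is due to Tian \cite[Theorem 1]{tian}, and we rederive it in Lemma~\ref{lem:gauss}. Tian also used $\|w-w^*\|^2$ as a Lyapunov function on $B$ for a single neuron $\sigma(w\cdot x)$. Both \cite{crh} and the present paper follow that strategy. For a single neuron, Yehudai and Shamir \cite[Theorems 4.2 and 5.3]{ys} bound the inner product of the gradient with $w-w^*$ below by a multiple of $\|w-w^*\|^2$ and deduce exponential convergence. We borrow the form of their bound and this deduction.

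For Sobolev Training, Cocola and Hand \cite{cocola} prove convergence for overparameterized networks. Oh, Lyu and Son \cite{ols} prove acceleration for shallow ReLU networks with Gaussian inputs, including the single neuron. These results do not cover the model above, in which the amplitude $\alpha(w)$ moves with the weight. We know of no earlier proof for this model other than the argument in \cite{crh}.

\section{Convergence analysis}\label{sec:main}
\subsection{One estimate for both losses}
The following lemma carries the whole argument.

\begin{lemma}\label{lem:key}
For $\varepsilon\in\{0,1\}$, the field $G_\varepsilon$ is locally Lipschitz on $B$, vanishes at $w^*$, and satisfies
\begin{equation}\label{eq:key}
(w-w^*)\cdot G_\varepsilon(w)\ \ge\ \frac{\mu\,\|w\|\,\|w^*\|^3}{240\pi^2}\,\|w-w^*\|^2
\qquad\text{for all }w\in B.
\end{equation}
\end{lemma}

We prove it in Appendix~\ref{app:key}.

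\subsection{The main theorem}
\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:model}, let $w_0\in B\setminus\{w^*\}$. The flows \eqref{eq:flows} started at $w_0$ exist for all $t\ge0$, remain in $B\setminus\{w^*\}$, and have the following properties.
\begin{itemize}
\item We have $\frac{d}{dt}\|w_{L^2}-w^*\|^2<0$ for all $t\ge0$, and both flows converge to $w^*$. More precisely,
\[
\|w_{L^2}(t)-w^*\|\le e^{-\gamma t}\|w_0-w^*\|,\qquad
\|w_{Sob}(t)-w^*\|\le e^{-2\gamma t}\|w_0-w^*\|,
\]
where $\gamma=\mu\|w^*\|^3(\|w^*\|-\|w_0-w^*\|)/(240\pi^2)>0$.
\item At every point $w\in B\setminus\{w^*\}$, parallel to $w^*$ or not, the two flows through $w$ satisfy
\[
\frac{d}{dt}\|w_{Sob}-w^*\|^2<\frac{d}{dt}\|w_{L^2}-w^*\|^2<0.
\]
\end{itemize}
\end{theorem}

We prove it in Appendix~\ref{app:main}. It contains Theorem 3.2 of \cite{crh}, with two conventions made explicit. First, the point $w^*$ is excluded because both flows are stationary there. Second, the two derivatives are compared at the same weight $w$, as they are in the proof in \cite{crh}. They cannot be so ordered at all equal times: along the two trajectories from $w_0$, both derivatives integrate over $[0,\infty)$ to $-\|w_0-w^*\|^2$.

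\section{Conclusion}
For the rank-one ReLU operator, the convergence of $L^2$ training and its acceleration by Sobolev Training are two cases of one inequality. In both cases the tangential part of the gradient outweighs any adverse contribution of the radial part. Keeping these parts separate removes the need to analyze a cubic and gives an explicit rate, whose constant we have not tried to optimize.

\appendix
\section{Notations}\label{app:notation}
Scaling both $w$ and $w^*$ by $\lambda>0$ multiplies each side of \eqref{eq:key} by $\lambda^6$. In proving Lemma~\ref{lem:key} we may thus assume $\|w^*\|=1$. We may also assume $n\ge2$, by adding an unused coordinate if necessary.

Given $w\in B$, choose orthonormal coordinates in which
\[
w=(r,0),\qquad w^*=(c,s)=(\cos\theta,\sin\theta),\qquad r>0,\quad 0\le\theta\le\pi,
\]
where the remaining coordinates are zero and are omitted. Put
\[
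\phi=\pi-\theta,\qquad K=\phi c+s,\qquad H=\{x:w\cdot x>0\},\qquad H^*=\{x:w^*\cdot x>0\}.
\]
The condition $w\in B$ reads $r<2c$. In particular $\theta<\pi/2$, and so
\begin{equation}\label{eq:basic}
r<1+c\le2,\qquad \phi>\frac\pi2,\qquad K\ge c+s\ge1.
\end{equation}

\section{Proofs of the results in Section~\ref{sec:main}}
\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}
We first derive the known Gaussian formulas \cite{chosaul,tian} that we need.

\begin{lemma}\label{lem:gauss}
We have $\mathbb P(H)=\frac12$, $\E[\one_Hxx^T]=\frac12I$, $\alpha(w^*)=\frac12$, and
\[
\mathbb P(H\cap H^*)=\frac{\phi}{2\pi},\qquad
\nabla\alpha(w)=\E[\one_H\,\sigma(w^*\cdot x)\,x]=\frac{\phi w^*+s\,w/r}{2\pi}=\frac{(K,\phi s)}{2\pi},\qquad
\alpha(w)=\frac{rK}{2\pi}.
\]
\end{lemma}

\begin{proof}
The first three identities follow from the symmetry $x\mapsto-x$. In polar coordinates $(\rho,\tau)$ for the first two components of $x$, the set $H\cap H^*$ is the sector $\theta-\frac\pi2<\tau<\frac\pi2$, of angle $\phi$. Dominated convergence lets us differentiate $\alpha$ under the expectation. The other components of $x$ are independent and centered, and $\E\rho^2=2$, so
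\[
2\pi\nabla\alpha(w)=\int_{\theta-\pi/2}^{\pi/2}2\cos(\tau-\theta)(\cos\tau,\sin\tau)\,d\tau
=\int_{\theta-\pi/2}^{\pi/2}\big[w^*+(\cos(2\tau-\theta),\sin(2\tau-\theta))\big]\,d\tau .
\]
As $2\tau-\theta$ runs over $(-\phi,\phi)$, this equals $\phi w^*+(s,0)$. Finally, $\sigma(w\cdot x)=\one_H\,w\cdot x$ gives $\alpha(w)=w\cdot\nabla\alpha(w)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
\emph{Step 1: one formula for both losses.}
The function $u(\cdot\,;w)$ is linear with slope $\alpha(w)w$ on $H$ and is zero elsewhere. By Lemma~\ref{lem:gauss}, the derivative of this slope in the direction $w-w^*=(r-c,-s)$ is
\[
m=\big[\nabla\alpha(w)\cdot(w-w^*)\big]w+\alpha(w)(w-w^*)
=\frac r{2\pi}\big(2K(r-c)-\phi s^2,\ -Ks\big).
\]
Off the null set $\{w\cdot x=0\}$, the indicator $\one_H(x)$ is locally constant in $w$. The derivatives of $u$ and $D_xu$ in this direction are therefore $\one_H\,m\cdot x$ and $\one_H\,m$. The chain rule gives $(w-w^*)\cdot G_\varepsilon=2\mu\,m\cdot R_\varepsilon$, where
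\begin{align*}
R_0&=\E\big[\one_H\,(u(x;w)-u(x;w^*))\,x\big]=\tfrac12\alpha(w)w-\tfrac12\nabla\alpha(w),\\
R_1&=\E\big[\one_H\,(D_xu(x;w)-D_xu(x;w^*))\big]=\tfrac12\alpha(w)w-\tfrac{\phi}{4\pi}w^*.
\end{align*}
Since $\phi c=K-s$, both cases read $R_\varepsilon=\frac1{4\pi}\big(K(r^2-1)+\varepsilon s,\ -\phi s\big)$. Hence
\begin{equation}\label{eq:F}
(w-w^*)\cdot G_\varepsilon=\frac{\mu r}{4\pi^2}F,\qquad
F=\big[K(r^2-1)+\varepsilon s\big]\big[2K(r-c)-\phi s^2\big]+K\phi s^2 .
\end{equation}
The same chain rule in an arbitrary direction gives $G_\varepsilon=2\mu(\alpha I+\nabla\alpha\,w^T)R_\varepsilon$. This field vanishes at $w^*$, and it is locally Lipschitz on $B$ because $r$, $w/r$ and $\theta$ are.

\medskip\noindent
\emph{Step 2: completing the square.}
The two brackets in \eqref{eq:F} equal $(1+r)(p+a)$ and $2(p+b)$, where
\[
p=K(r-1),\qquad a=\frac{\varepsilon s}{1+r},\qquad
b=K(1-c)-\frac{\phi s^2}{2}=(1-c)\Big(s-\frac\phi2(1-c)\Big).
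\]
Both $a$ and $b$ lie in $[0,s]$. Only $b\ge0$ needs a reason: $b=0$ if $\theta=0$, and otherwise $\frac\phi2\le\tan\frac\phi2=\frac{s}{1-c}$. Thus $(a-b)^2\le s^2$. With $z=2p+a+b$, the bounds \eqref{eq:basic} now give
\begin{equation}\label{eq:square}
F=\frac{1+r}{2}\big[z^2-(a-b)^2\big]+K\phi s^2\ \ge\ \frac{z^2}{2}+\frac{\pi-3}{2}\,s^2 .
\end{equation}
To compare this with the distance, note that $|r-1|\le|p|\le\frac12|z|+s$ and $r(1-c)\le s^2$, again by \eqref{eq:basic}. Since $30(\pi-3)>4$, we obtain from \eqref{eq:square} that
\[
\|w-w^*\|^2=(r-1)^2+2r(1-c)\le\frac{z^2}{2}+4s^2\le60F .
\]
Together with \eqref{eq:F}, this is \eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
At a point $w\in B\setminus\{w^*\}$, the flows \eqref{eq:flows} satisfy
\[
\frac{d}{dt}\|w_{L^2}-w^*\|^2=-2(w-w^*)\cdot G_0,\qquad
\frac{d}{dt}\|w_{Sob}-w^*\|^2=-2(w-w^*)\cdot G_0-2(w-w^*)\cdot G_1 .
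\]
Both inner products are positive by Lemma~\ref{lem:key}, which proves the strict inequalities. Each trajectory thus stays in the compact ball $\{\|w-w^*\|\le\|w_0-w^*\|\}\subset B$. As the fields are locally Lipschitz, it exists for all $t\ge0$ and never reaches the equilibrium $w^*$. On this ball $\|w\|\ge\|w^*\|-\|w_0-w^*\|$, so by \eqref{eq:key} each inner product is at least $\gamma\|w-w^*\|^2$. Gr\"onwall's inequality gives the two exponential bounds.
\end{proof}

\section{Comparison with the original formulas}
This appendix is not used in the proof. When expanded, \eqref{eq:F} differs from the two cubics in \cite[Appendix C.2]{crh}, because of three slips in the computation there. We list them in the notation of that paper.
\begin{itemize}
\item In the cubic for the $L^2$ loss, the constant coefficient $M_0$ should be $\phi_0(\phi_1+\phi_2\cos\theta)$ in place of $\phi_0^2$.
\item In the expression for $D_w\mathcal L_{Der}$, the rank-one matrix $Cw^T$ appears transposed.
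\item In the last term of that expression, $\alpha(w,w^*)$ should be $\alpha(w^*,w^*)$.
\end{itemize}
The inequality $h(\theta)\ge0$ assumed in \cite{crh} comes from the affected formulas, and we neither use nor prove it. Its purpose was to show that $(w-w^*)\cdot G_1\ge0$, which Lemma~\ref{lem:key} establishes on $B$ directly from the definitions.

\end{document}
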